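\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Fs}{\mathcal{F}^{\mathrm{sch}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\Ro}{R^*_{\mathrm{obl}}}
\newcommand{\Rl}{R^*_{\mathrm{load}}}
\newcommand{\one}{\mathbf 1}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Beyond Clairvoyance and Preemption: Backlog Counting and the\\
Optimal Capacity of Delayed Experts and Bandits}
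\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many tracking slots does a delayed learner need if it can neither foresee
a delay nor abandon a round it has started to track? Ryabchenko, Attias, and
Roy obtained nearly tight regret for experts and bandits when one of these
two abilities is available. With neither, their bounds are polynomially
apart. For two actions and total delay equal to the horizon $T$, the capacity
needed for $O(\sqrt T)$ regret was known only to lie between $1$ and
$O(\sqrt T)$.

We prove that it is $\Theta(\log T)$. Consider $K$ actions and total delay at
most $D$, and put $\kappa=K$ for bandits and $\kappa=\ln K$ for experts.
Whenever the capacity $C$ is at least
$\Lambda=\ln(e+T\sqrt{C/(\kappa D)})$, the minimax regret against an
oblivious adversary is
\[
 \Theta\!\left(\min\left\{T,\;
 \sqrt{\kappa T+D\ln K+\frac{\kappa D\Lambda}{C}}\right\}\right),
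\]
with universal constants. The algorithm feeds a scheduler-side conditional
energy back into the admission probability, which turns the tracking set into
an approximate counter of the unseen backlog.

For $C<\Lambda$, the same algorithm pays $(T(\kappa D)^C)^{1/(2C+1)}$ for the
capacity limit. Thus a second slot already improves $T^{2/3}$ to $T^{3/5}$.
Our upper bound is tight in all parameters against an adversary that can see
which rounds are tracked. Against oblivious adversaries with $D\ge T$, it is
also tight for one slot, and every fixed capacity incurs a polynomial
penalty. The exact oblivious exponent for fixed $C\ge2$ remains open.
\end{abstract}

\section{Introduction}

In the Delay Scheduling game of \citet{rar25}, feedback from a round arrives
only if that round occupies one of $C$ slots throughout its delay. A
\emph{clairvoyant} learner sees the delay before allocating a slot. A
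\emph{preemptive} learner may free a slot early. With either ability and
$C=\Omega(\log T)$, they obtain regret within logarithmic factors of optimal
(in the preemptive case, given prior information about the delays).

A learner with neither ability risks losing a slot for the rest of the game
each time it tracks a round. This describes, for example, a follow-up study
that cannot be cancelled and whose duration is unknown. Let
\[
 \Gamma=\sqrt{\kappa T+D\ln K}
\]
be the minimax rate with unlimited capacity. For this model, the bounds of
\citet{rar25} in terms of total delay are
\begin{equation}\label{eq:old}
 \Omega\!\left(\Gamma+\sqrt{\kappa D/C}\right)
 \qquad\text{and}\qquad
 O\!\left(\Gamma+\bigl(\kappa T(T+D)/C\bigr)^{1/3}\right),
\end{equation}
and the upper bound requires $D$ in advance. For $K=2$ and $D=T$, they leave
the range between $\sqrt T$ and $(T^2/C)^{1/3}$ undecided.

Our starting point is the conditional-energy method of \citet{xys26},
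developed for bandit convex optimization with preemption and with expiry
messages for untracked rounds. They observe that a learning rate may safely
adapt to the importance weights held by the scheduler, provided the scheduler
never reads the learner's exploration randomness. In their algorithm the
admission probability still comes from the true backlog or a public bound on
it. Neither is available here.

We let the held weights set the admission probability too. If the tracked
rounds have total importance weight $Z_t$, we admit round $t$ with
probability $1/(a+\lambda Z_t)$. The conditional energy is then affine in
$Z_t$, and $\sum_tZ_t$ has mean at most $D$. Each occupied slot also
multiplies $Z_t$ by at least $1+\lambda$, so keeping all slots full costs the
adversary an amount of delay exponential in $C$.

\paragraph{Contributions.}
\begin{enumerate}
 \item \emph{Logarithmic capacity suffices.} A single admission rule gives a
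 regret bound for every $C\ge1$. For $C\ge\ln(1+T)$ it attains the bound that
 \citet{rar25} prove under clairvoyance, with no prior information about the
 delays (Theorem~\ref{thm:upper} and Corollary~\ref{cor:untuned}).
 \item \emph{The logarithm is necessary.} An oblivious multiscale instance
 raises the capacity term in the lower bound of \eqref{eq:old} by
 $\sqrt\Lambda$. This determines the minimax regret for $C\ge\Lambda$, and the
 optimal capacity for $D\ge T$, up to constants
 (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:capacity}).
 \item \emph{Rates at small capacity.} Against an adversary that observes
 admissions, we determine the minimax regret for all $T,D,K,C$. For $K=2$,
 $D=T$, and fixed $C$, it is $\Theta(T^{(C+1)/(2C+1)})$.
\end{enumerate}
We also prove an oblivious lower bound for each fixed $C$. It shows that the
upper bound in \eqref{eq:old} is optimal for one slot when $D\ge T$.

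\begin{table}[t]
\centering
\caption{Results without clairvoyance or preemption, for $D\ge T$ and
sublinear regret. The adversary is oblivious except in the last row.}
\footnotesize
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.2\textwidth}YY
 >{\raggedright\arraybackslash}p{0.13\textwidth}@{}}
\toprule
Quantity & Earlier bounds \citep{rar25} & This work & Status\\
\midrule
Regret, $C\ge\Lambda$
& $\Omega(\Gamma+\sqrt{\kappa D/C})$, $O(\Gamma+(\kappa TD/C)^{1/3})$
& $\Theta(\Gamma+\sqrt{\kappa D\Lambda/C})$ & Tight\\
\addlinespace
Optimal capacity, experts
& $\Omega(1)$, $O(T/\Gamma)$
& $\Theta(\ln(T/\Gamma))$ & Tight\\
\addlinespace
Optimal capacity, bandits
& $\Omega(\min\{\frac DT,\frac K{\ln K}\})$,
  $O(\frac K{\ln K}\frac T{\sqrt{D\ln K}})$
& $\Theta(\min\{\frac DT,\frac K{\ln K}\}\ln\frac T\Gamma)$ & Tight\\
\addlinespace
Regret, fixed $C$, $K=2$, $D=T$
& $\Omega(\sqrt T)$, $O(T^{2/3})$
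& $\Omega(T^{2^C/(2^{C+1}-1)})$, $O(T^{(C+1)/(2C+1)})$ & Matched at $C=1$\\
\addlinespace
Load-aware regret, $C<\Lambda$
& Not treated
& $\Theta(\Gamma+(T(\kappa D)^C)^{1/(2C+1)})$ & Tight\\
\bottomrule
\end{tabularx}
\end{table}

\section{Model and notation}

Fix integers $T\ge1$, $K\ge2$, $C\ge1$ and a delay budget $1\le D\le T^2$.
Round $t$ has a loss vector $\ell_t\in[0,1]^K$ and a delay
$d_t\in\{0,\ldots,T-t\}$, with $\dtot=\sum_td_t\le D$. Let $\cS_t$ be the
tracking set at the start of round $t$, with $\cS_1=\emptyset$. Each round has
three steps.
\begin{enumerate}
 \item The learner plays $A_t\in[K]$, without seeing $\ell_t$ or $d_t$.
 \item If $|\cS_t|<C$, it may \emph{admit} $t$ to the tracking set.
 \item Every tracked $s$ with $s+d_s=t$ leaves the set and is reported with
 its feedback. This is $\ell_s(A_s)$ for bandits and $\ell_s$ for experts.
\end{enumerate}
A round cannot leave the set in any other way, and nothing is revealed about
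rounds that were not admitted. This is the non-clairvoyant, non-preemptive
game of \citet{rar25}. The regret is
\[
 \Reg_T=\max_{i\in[K]}\E\sum_{t=1}^T\bigl(\ell_t(A_t)-\ell_t(i)\bigr).
\]

An \emph{oblivious} adversary fixes all losses and delays in advance. A
\emph{load-aware} adversary chooses $(\ell_t,d_t)$ from a private random seed
and the admission decisions of rounds $1,\ldots,t-1$, subject to $\dtot\le D$
on every path. It does not see the actions. We write $\Ro\le\Rl$ for the two
minimax regrets, over learners that know $T,D,K,C$. Put $\kappa=K$ for
bandits, $\kappa=\ln K$ for experts, and
\[
 \Gamma=\sqrt{\kappa T+D\ln K},\qquad
 b=\sqrt{\frac{\kappa D}{C}},\qquad
 \Lambda=\ln\!\left(e+\frac Tb\right),\qquad
 \Psi=\bigl(T(\kappa D)^C\bigr)^{\frac1{2C+1}}.
\]
Since $\Lambda\le\ln(4T)+\frac12\ln C$, the condition $C\ge\Lambda$ holds
whenever $C\ge2\ln(4T)$. Constants are universal unless a dependence is
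indicated.

\section{Scheduler-side backlog counting}

Fix $a\ge1$ and $\lambda>0$, and let $U_1,\ldots,U_T$ be independent uniform
variables on $[0,1]$. Define
\[
 Z_t=\sum_{s\in\cS_t}w_s,\qquad
 p_t=\frac1{a+\lambda Z_t},\qquad
 Q_t=\one\{|\cS_t|<C\},\qquad
 w_t=\frac{Q_t\one\{U_t\le p_t\}}{p_t}.
\]
Round $t$ is admitted exactly when $w_t>0$. Let $\Fs_t$ be generated by the
adversary's seed and $U_1,\ldots,U_{t-1}$. The rule reads neither actions nor
feedback values. Hence $\ell_t,d_t,Z_t,p_t,Q_t$ are all $\Fs_t$-measurable,
even against a load-aware adversary.

\begin{lemma}[Backlog counter]\label{lem:counter}
Against every load-aware adversary,
\[
 \E[w_t\mid\Fs_t]=Q_t,\qquad
 \E[w_t^2\mid\Fs_t]=Q_t(a+\lambda Z_t),\qquad
 \E\sum_tZ_t\le D.
\]
Moreover, on every path,
$Z_t\ge a\bigl((1+\lambda)^{|\cS_t|}-1\bigr)/\lambda$.
\end{lemma}

When $a=1$ and no tracked round expires, $p_t=(1+\lambda)^{-|\cS_t|}$, and the
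occupancy is the approximate counter of \citet{morris78}. The lemma says that
the properties we need survive arbitrary expirations.

\begin{algorithm}[t]
\caption{Delayed FTRL with a backlog counter}\label{alg:main}
\begin{algorithmic}[1]
\State Input $a\ge1$ and $\lambda>0$. Set $\widehat L=0\in\mathbb R^K$.
\For{$t=1,\ldots,T$}
 \State Compute $Z_t$, $p_t$, $Y_t=\sum_{s\le t}Z_s$, and $V_t=at+\lambda Y_t$.
 \State Bandits: $\alpha_t=V_t^{-1/2}$ and $\beta_t=\sqrt{\ln K/(1+Y_t)}$.
 \State Experts: $\alpha_t=\infty$ and $\beta_t=\sqrt{\ln K/(V_t+Y_t)}$.
 \State Draw $A_t\sim x_t$, where $x_t$ minimizes over the simplex
 \[
  \langle x,\widehat L\rangle-\frac2{\alpha_t}\sum_i\sqrt{x(i)}
  +\frac1{\beta_t}\sum_ix(i)\ln x(i).
 \]
 \State If a slot is free and $U_t\le p_t$, admit $t$ with weight $w_t=1/p_t$.
 \State For each reported $s$, add $w_s\ell_s(A_s)e_{A_s}/x_s(A_s)$ (bandits)
 or $w_s\ell_s$ (experts) to $\widehat L$.
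\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret at every capacity]\label{thm:upper}
Against every load-aware adversary, Algorithm~\ref{alg:main} satisfies
\[
 \Reg_T\le4\sqrt{\kappa(aT+\lambda D)}+3\sqrt{(1+D)\ln K}
 +\frac{\lambda D}{a\bigl((1+\lambda)^C-1\bigr)}.
\]
\end{theorem}

The three terms pay for sampling variance, stale feedback, and rounds in
which every slot is taken.

\begin{corollary}[Unknown delays]\label{cor:untuned}
Let $C\ge\ln(1+T)$, $a=1$, and $\lambda=(1+T)^{1/C}-1$. On every oblivious
instance,
\[
 \Reg_T=O\!\left(\sqrt{\kappa T+\dtot\ln K
 +\frac{\kappa\dtot\ln(1+T)}{C}}\right).
\]
\end{corollary}

These parameters do not involve $D$, so Theorem~\ref{thm:upper} applies with
$D=\max\{1,\dtot\}$. Since $e^x-1\le2x$ on $[0,1]$, we have
$\lambda\le2\ln(1+T)/C\le2$. The last term of the theorem is then
$\lambda D/T\le2\sqrt D$.

\begin{corollary}[Known budget]\label{cor:tuned}
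For every $r>0$,
\[
 \Rl=O\!\left(\Gamma+\sqrt{\kappa D\bigl[(1+T/r)^{1/C}-1\bigr]}+r\right).
\]
\end{corollary}

Here we take $\lambda=(1+T/r)^{1/C}-1$ and $a=1+\lambda D/T$. Then
$aT+\lambda D=T+2\lambda D$, and the last term of the theorem is at most $r$.

\section{The logarithmic price of commitment}

We first record the classical bound that does not involve capacity.

\begin{lemma}[Unlimited-capacity baseline]\label{lem:baseline}
For all parameters, $\Ro=\Omega(\min\{T,\Gamma\})$.
\end{lemma}

\begin{theorem}[Multiscale capacity lower bound]\label{thm:log}
For $D\ge T$ and every $C\ge1$,
\[
 \Ro=\Omega\!\left(\min\left\{T,\sqrt{\kappa D\Lambda/C}\right\}\right).
\]
The bound persists if the learner is told when each untracked round expires.
\end{theorem}

\paragraph{Proof idea.}
Time is divided into runs of random length, and all rounds of a run expire
when it ends. A run reaches its $j$th dyadic segment with probability
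$4^{-j}$. In that segment the best action leads by $\epsilon2^j$ per round.
Each slot can be used once per run, and it collects expected information of
order $\epsilon^2$ in whichever segment it is used. So the information per run
does not grow with the number of scales. The expected lead of the best action
does grow, because every scale contributes equally to it.

\section{Small capacity and jamming}

Below logarithmic capacity, the adversary can afford to occupy every slot.

\begin{theorem}[Load-aware jamming]\label{thm:load}
If $\Psi^2\ge2^{11}\kappa D$, then $\Rl\ge2^{-12}\Psi$.
\end{theorem}

\paragraph{Proof idea.}
In stage $j$, at least $j$ slots hold long-delay rounds. The adversary hides
further long delays among zero-delay rounds and advances one stage when one of
them is admitted. Later stages are shorter and have larger gaps. A learner
that samples slowly completes a stage without identifying the best action. One
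that samples quickly reaches stage $C$ and cannot sample at all. The total
gap of a stage doubles with $j$, which avoids losing any factor of $C$.

\subsection{Oblivious jamming}

An oblivious adversary must guess when the slots have been captured. This
gives a weaker bound, which is still polynomially above $\sqrt{\kappa D}$.

\begin{theorem}[Fixed capacity]\label{thm:fixed}
For each $C\ge1$ there is $c_C>0$ such that, if $T\le D\le T^2/\kappa$, then
\[
 \Ro\ge c_C\sqrt{\kappa D}
 \left(\frac{T}{\sqrt{\kappa D}}\right)^{1/(2^{C+1}-1)}.
\]
\end{theorem}

For comparison, $\Psi=\sqrt{\kappa D}\,(T/\sqrt{\kappa D})^{1/(2C+1)}$. The
two exponents coincide at $C=1$.

\section{Minimax regret and optimal capacity}

\begin{theorem}[Minimax regret]\label{thm:minimax}
For all $T,D,K,C$, and for both experts and bandits,
\[
 \Rl=\begin{cases}
 \Theta\bigl(\min\{T,\ \Gamma+\sqrt{\kappa D\Lambda/C}\}\bigr),&C\ge\Lambda,\\[3pt]
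 \Theta\bigl(\min\{T,\ \Gamma+\Psi\}\bigr),&C<\Lambda.
 \end{cases}
\]
The same formula gives $\Ro$ if $C\ge\Lambda$, or if $C=1$ and $D\ge T$.
\end{theorem}

The \emph{optimal capacity} of \citet{rar25} is the order of $C$ at which the
unlimited-capacity rate $\Gamma$ becomes attainable.

\begin{corollary}[Optimal capacity]\label{cor:capacity}
Let $D\ge T$ and
\[
 C^\circ=\min\left\{\frac DT,\frac\kappa{\ln K}\right\}
 \ln\!\left(e+\frac T\Gamma\right).
\]
If $C\ge C^\circ$, then $\Ro\le\Rl=O(\Gamma)$. Conversely, for each $B\ge1$
there is $c_B>0$ such that, whenever $\Gamma\le c_BT$, the bound
$\Ro\le B\Gamma$ implies $C\ge c_BC^\circ$.
\end{corollary}

The condition $\Gamma\le c_BT$ excludes only parameters for which regret is
linear even with unlimited capacity.

\section{Relation to prior work and scope}

\paragraph{Delayed experts and bandits.}
The fixed-delay minimax rate for experts is due to \citet{wo02}, and
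total-delay bounds were given by \citet{qk15}. For bandits, the work of
\citet{cgm19} and \citet{tcs19} led to the optimal rate of \citet{zs20}. We use
the hybrid regularizer of \citet{zs20} through its extension to varying loss
ranges by \citet{rar25}. That inequality is the only regret bound we import.

\paragraph{Hard tracking capacity.}
\citet{rar25} introduced the game and its decomposition into a scheduler and
an importance-weighted learner. For $C=\Omega(\ln T)$, their clairvoyant bound
is $O(\Gamma+\sqrt{\kappa(T+D)\ln T/C})$. Their preemptive bound requires
either $D$ or a maximum delay $d_{\max}$, and in the latter case has an
additional term linear in $d_{\max}$. Corollary~\ref{cor:untuned} needs neither
ability and neither quantity, but it does use the horizon. In our model they
also prove $O(\Gamma+\sqrt{\kappa Td_{\max}/C})$ for known $d_{\max}$, which
can be smaller than our bound when delays are nearly equal.

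\citet{rar26} treat convex losses and introduce expiry messages for untracked
rounds. They note that several of their schedulers are non-preemptive, and
that the messages can be dropped when delay statistics are known for tuning.
\citet{xys26} sharpen the bandit convex bound in that model. We take from them
the scheduler-side filtration and the adaptation of learning rates to
conditional energy. Their conversion of capacity into a query budget also
suggested the per-run information bound behind Theorem~\ref{thm:log}. Their
lower bound uses a single delay scale and allows preemption. Tracking capacity
has since been studied for conformal risk control \citep{ws26}.

\paragraph{Counting, admission control, and testing.}
Geometrically decreasing increment probabilities come from approximate
counting \citep{morris78,ny22}. Prices exponential in the load are standard in
online admission control \citep{aap93}, and logarithmic losses from unknown
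duration scales appear in interval scheduling \citep{lt94}. Our testing lemma
combines the usual arguments for bandits \citep{acfs02} and label-efficient
prediction \citep{cls05}. What we add is the use of the counter as a feedback
scheduler, and the three hard delay constructions.

\paragraph{Scope.}
For oblivious adversaries we determine the regret when $C\ge\Lambda$. When
$D\ge T$, we also determine the one-slot regret and the optimal capacity. We
do not determine the oblivious regret for $2\le C\ll\Lambda$. For instance,
at $K=C=2$ and $D=T$ our bounds are $\Omega(T^{4/7})$ and $O(T^{3/5})$. The
oblivious case $D<T$, $C<\Lambda$ is also left open. The characterization for
all parameters concerns the stronger load-aware adversary. All guarantees are
in expectation against a fixed action.

\appendix

\section{Imported FTRL inequality}

\begin{lemma}[{\citep[Theorem 2.1 of the arXiv version]{rar25}}]
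\label{lem:ftrl}
Fix delays, loss vectors $l_t\in[0,B_t]^K$, and positive nonincreasing rates
$\alpha_t,\beta_t$. Run delayed FTRL with the regularizer of
Algorithm~\ref{alg:main} on all feedback received so far. Use the estimates
$l_s(A_s)e_{A_s}/x_s(A_s)$ for bandits and $l_s$ for experts. Put
$M_t=\sum_{s<t\le s+d_s}B_s$. For bandits, the expected regret against every
action is at most
\[
 \sum_t\bigl(\sqrt K\alpha_tB_t^2+\beta_tB_tM_t\bigr)
 +\frac{2\sqrt K}{\alpha_T}+\frac{\ln K}{\beta_T}.
\]
For experts, with $\alpha_t=\infty$, it is at most
$\sum_t\beta_t(B_t^2+B_tM_t)+(\ln K)/\beta_T$.
\end{lemma}

\section{Proof of the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
The two conditional moments follow by integrating over $U_t$. An admitted
round $s$ belongs to $\cS_t$ exactly for $s<t\le s+d_s$, so
$\sum_tZ_t=\sum_sw_sd_s$. Since $d_s$ is $\Fs_s$-measurable,
\[
 \E\sum_tZ_t=\E\sum_sQ_sd_s\le D.
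\]
For the pathwise bound, list $\cS_t$ as $s_1<\cdots<s_n$, and put
$z_j=w_{s_1}+\cdots+w_{s_j}$ and $z_0=0$. Rounds $s_1,\ldots,s_{j-1}$ were all
tracked when $s_j$ was admitted. Therefore
$w_{s_j}=a+\lambda Z_{s_j}\ge a+\lambda z_{j-1}$, that is,
$z_j\ge a+(1+\lambda)z_{j-1}$. Induction gives
$z_n\ge a((1+\lambda)^n-1)/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $i$ and let $r_t=\ell_t(A_t)-\ell_t(i)\le1$. The coin $U_t$ is independent
of $(\Fs_t,A_t)$, so $\E[w_tr_t]=\E[Q_tr_t]$. Hence
\[
 \E\sum_tr_t\le\E\sum_tw_tr_t+\E\sum_t(1-Q_t).
\]
By Lemma~\ref{lem:counter}, $1-Q_t\le\lambda Z_t/[a((1+\lambda)^C-1)]$.
Summing and taking expectations gives the last term of the theorem.

Now condition on $\Fs_{T+1}$. This fixes all losses, delays, weights, and
rates, and it leaves the randomness used to draw actions unchanged. The
actions are those of delayed FTRL on $l_t=w_t\ell_t$, because a round that was
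not admitted has a zero loss estimate. Apply Lemma~\ref{lem:ftrl} with
$B_t=w_t$, so that $M_t=Z_t$, and take expectations.

The rates at time $t$ are $\Fs_t$-measurable. By Lemma~\ref{lem:counter}, we
may therefore bound $w_t^2$ by $a+\lambda Z_t=V_t-V_{t-1}$ and $w_tZ_t$ by
$Z_t=Y_t-Y_{t-1}$ inside the expectation, where $V_0=Y_0=0$. For any
$0\le v_0\le v_1\le\cdots\le v_T$ with $v_1>0$, we have
$\sum_t(v_t-v_{t-1})/\sqrt{v_t}\le2\sqrt{v_T}$. Thus
\[
 \E\sum_tw_tr_t\le
 \begin{cases}
 4\,\E\sqrt{KV_T}+3\,\E\sqrt{(1+Y_T)\ln K}&\text{for bandits},\\
 3\,\E\sqrt{(V_T+Y_T)\ln K}&\text{for experts}.
 \end{cases}
\]
Jensen's inequality, $\E Y_T\le D$, and $\E V_T\le aT+\lambda D$ finish the
proof.
\end{proof}

\section{Testing with an information budget}

A \emph{gap rule} chooses $\epsilon_t\in[0,1/4]$ and $d_t$ from a private seed
and past admissions. Under $P_0$, all losses are independent fair bits. Under
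$P_i$, $i\in[K]$, the only change is that $\ell_t(i)$ has conditional mean
$1/2-\epsilon_t$. Put $\bar P=K^{-1}\sum_{i=1}^KP_i$ and
\[
 \Delta=\sum_t\epsilon_t,\qquad
 \cI=\sum_{t\text{ admitted}}\epsilon_t^2,\qquad
 \bar R=\frac1K\sum_{i=1}^K\E_i\sum_t\epsilon_t\one\{A_t\ne i\}.
\]
The $i$th expectation is the regret against action $i$ under $P_i$. So if the
rule respects the delay budget, some load-aware adversary forces regret at
least $\bar R$. If the rule also ignores admissions, then by averaging some
fixed oblivious instance does.

We regard $P_i$ as the law of the transcript that contains both players'
seeds, the actions, the admissions, and the feedback of each admitted round,
recorded at its admission. The transcript determines every delay. The
following lemmas therefore also hold when untracked expiries are announced.

\begin{lemma}[Testing]\label{lem:test}
For every learner and gap rule:
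\begin{enumerate}
 \item[(a)] If $\E_i\cI\le\kappa/32$ for $i=0,\ldots,K$ and
 $\bar P(\Delta\ge g)\ge7/8$, then $\bar R\ge g/16$.
 \item[(b)] If $\cI\le\kappa/512$ on every path, then
 $\operatorname{TV}(\bar P,P_0)\le1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\epsilon\le1/4$, the binary relative entropy $\kl$ between $1/2$ and
$1/2-\epsilon$ is at most $4\epsilon^2$ in either order. The chain rule gives
\begin{equation}\label{eq:chain}
 \frac1K\sum_{i=1}^K\KL(P_0\|P_i)\le\frac{4\E_0\cI}K\quad\text{(bandits)},
 \qquad
 \KL(P_i\|P_0)\le4\E_i\cI\quad\text{(experts)}.
\end{equation}

(a) The events $E_i=\{\sum_t\epsilon_t\one\{A_t=i\}>\Delta/2\}$ are disjoint.
Let $p=K^{-1}\sum_iP_i(E_i)$ and $q=K^{-1}\sum_iP_0(E_i)\le1/K$. Suppose that
$p>3/4$. For bandits, Pinsker's inequality, convexity, data processing, and
\eqref{eq:chain} give the contradiction
$1/8<2(p-q)^2\le\kl(q,p)\le1/8$. For experts, we similarly get
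$\kl(3/4,1/K)\le\kl(p,q)\le(\ln K)/8$. This is also false, because
$\kl(3/4,1/2)>0.13$, and $\kl(3/4,1/K)\ge\frac34\ln K-0.57>(\ln K)/8$ for
$K\ge3$.

Hence $p\le3/4$, and $K^{-1}\sum_iP_i(E_i^c\cap\{\Delta\ge g\})\ge1/8$. On the
$i$th of these events, $\sum_t\epsilon_t\one\{A_t\ne i\}\ge g/2$.

(b) For bandits, convexity, Pinsker's inequality, and \eqref{eq:chain} give
$\operatorname{TV}\le\sqrt{2/512}=1/16$. For experts, the likelihood ratio of
$P_i$ to $P_0$ is
\[
 F_i=\prod_{t\text{ admitted}}\bigl(1+2\epsilon_t(1-2\ell_t(i))\bigr).
\]
Successive conditioning under $P_0$ shows that $F_iF_k$ has mean one for
$i\ne k$, and so does $F_i^2/\prod_{t\text{ admitted}}(1+4\epsilon_t^2)$. Thus
$\E_0F_i^2\le K^{1/128}$, and
$\chi^2(\bar P\|P_0)\le(K^{1/128}-1)/K\le1/128$. Finally,
$\operatorname{TV}\le\frac12\sqrt{\chi^2}<1/16$.
\end{proof}

\begin{lemma}[Forced sampling]\label{lem:forced}
Consider $N$ rounds of delay zero. Let $0<\epsilon\le1/4$, and let $n$ be an
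integer with $1\le n\le\kappa/(512\epsilon^2)$. Suppose that under $P_0$ a
learner admits fewer than $n$ rounds with probability at least $15/16$. Then
$\bar R\ge\epsilon N/16$ for the constant gap $\epsilon_t=\epsilon$.
\end{lemma}

\begin{proof}
Use the rule that sets the gap to zero after the $n$th admission. It has
$\cI\le\kappa/512$ and $P_0(\Delta=\epsilon N)\ge15/16$.
Lemma~\ref{lem:test}(b) gives $\bar P(\Delta=\epsilon N)\ge7/8$, and part (a)
gives $\bar R\ge\epsilon N/16$. The constant-gap game agrees with this game
through the $n$th admission, and later rounds contribute nonnegatively to
$\bar R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:baseline}]
Take zero delays and the constant gap $\min\{1/4,\sqrt{\kappa/(32T)}\}$.
Lemma~\ref{lem:test}(a) gives $\Omega(\min\{T,\sqrt{\kappa T}\})$, which
suffices if $D<T$.

If $D\ge T$, put $m=\lfloor D/T\rfloor$ and $N=\lfloor T/m\rfloor$. Form $N$
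blocks of $m$ rounds. Within a block the loss vector is constant, and all
rounds expire at its end. Leftover rounds have zero loss and delay. The total
delay is at most $Nm^2\le D$. Playing the learner's action at a uniformly
random position of each block defines an undelayed $N$-round experts learner
with $1/m$ times its regret. By the first part, the regret is
$\Omega(m\min\{N,\sqrt{N\ln K}\})=\Omega(\min\{T,\sqrt{D\ln K}\})$.
\end{proof}

\section{Proof of the multiscale lower bound}

We prove Theorem~\ref{thm:log}. Put $y=\min\{b\sqrt\Lambda,T/4\}$. If
$y<\sqrt D$, Lemma~\ref{lem:baseline} suffices. Otherwise set
\[
 J=\left\lfloor\log_2\frac T{4y}\right\rfloor\ge0,\qquad
 g=\frac y{64},\qquad \epsilon=\frac{4g}T,\qquad
 m=\left\lfloor\frac DT\right\rfloor\ge\frac D{2T}.
\]
Let $v=y/b$. Since $T/y<2^{J+3}$,
\[
 v^2\le\Lambda\le\ln(e+2^{J+3}v)\le(J+3)\ln2+v\le(J+3)\ln2+\frac{1+v^2}2.
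\]
Consequently,
\begin{equation}\label{eq:scales}
 y^2\le6b^2(J+1).
\end{equation}

\paragraph{The instance.}
Each run draws an independent level $H\in\{0,\ldots,J\}$ with
$\Pr(H\ge j)=4^{-j}$. It consists of segments $0,\ldots,H$. Segment $j$ has
$m2^j$ rounds, each with gap $\epsilon2^j\le g/y<1/4$. Every round of the run
expires at the run's last round. The total gap of a run is
$X=\epsilon m\sum_{j\le H}4^j$. Using $4^J\le T^2/(16D)$, we have
\[
 \E X=\epsilon m(J+1),\qquad X\le\tfrac43\epsilon m4^J\le g.
\]
Concatenate complete runs until their total gap is at least $g$. All later
rounds have zero gap and zero delay. Then $g\le\Delta\le2g$ on every path, and
the rule ignores admissions.

\paragraph{Time and delay budgets.}
A run has length at most $X/\epsilon$, so all runs end by time
$2g/\epsilon=T/2$. A run also has length at most $2m2^H$, so its total delay is
at most $2m^24^H\le2mX/\epsilon$. Hence $\dtot\le4mg/\epsilon=mT\le D$ on every
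path.

\paragraph{Information.}
Work under any $P_i$, $i\ge0$. Condition on the learner's seed and on
everything before the start of a run. No feedback or expiry occurs until after
the last admission decision of that run. The learner's admissions are
therefore those it would make if $H=J$, truncated at the actual end of the
run. There are at most $C$ such planned admissions, because no slot can be
freed. One planned in segment $j$ takes place with probability $4^{-j}$ and
then adds $\epsilon^24^j$ to $\cI$. So a run adds at most $C\epsilon^2$ in
conditional expectation.

The number of runs is a bounded stopping time for the independent levels. By
Wald's identity its mean is at most $2g/(\epsilon m(J+1))$. With
\eqref{eq:scales}, this yields
\[
 \E_i\cI\le\frac{2Cg\epsilon}{m(J+1)}
 \le\frac{16Cg^2}{D(J+1)}
 =\frac{\kappa y^2}{256\,b^2(J+1)}\le\frac\kappa{32}.
\]
Lemma~\ref{lem:test}(a) gives $\Ro\ge g/16=y/1024$. \qed

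\section{Proof of the load-aware lower bound}

We prove Theorem~\ref{thm:load}. Let $\tau=\Psi^2/(\kappa D)\ge2^{11}$. The
definition of $\Psi$ gives $\tau^C=T/\Psi$, and $\kappa D\ge\ln2$ gives
$\Psi\ge32$. Set
\[
 \rho=\lfloor\tau/2\rfloor\ge\tau/4,\qquad
 L=\lfloor\Psi/32\rfloor\ge\Psi/64,\qquad
 g=L/4,\qquad \mu=\frac D{16g}.
\]
For $j=0,\ldots,C$, define
\[
 L_j=L\rho^{C-j},\qquad
 \bar\epsilon_j=\tfrac14(2\rho)^{j-C},\qquad
 g_j=\bar\epsilon_jL_j=g2^{j-C}.
\]
For $j<C$, let $\theta_j=\mu\bar\epsilon_j/(2L_{j+1})$. This is a probability,
since $\theta_j\le D/(32L^2)\le128/(\kappa\tau)<1$. Put $\theta_C=0$.

\paragraph{The rule.}
We first ignore the budget $D$, extending the learner arbitrarily to
histories that exceed it. Each run starts in stage $0$. A round in stage $j$
has gap $\bar\epsilon_j$ and is independently \emph{marked} with probability
$\theta_j$. A marked round has delay $2L_{j+1}$, and an unmarked round has
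delay zero.

If a marked round is admitted, stage $j+1$ begins in the next round. If stage
$j$ lasts $L_j$ rounds without this happening, the run is \emph{completed} and
a new run begins. As soon as the accumulated gap reaches $g$, the rule stops,
and all later gaps and delays are zero.

Since $g\ge1/4$, we have $g\le\Delta\le2g$. The rule is active for at most
$2g/\bar\epsilon_0\le2L\tau^C\le T/16$ rounds. Every delay is at most
$2L_1\le L\tau^C\le T/32$, so all rounds expire within the horizon.

A marked round admitted in stage $j$ stays tracked for the rest of its run,
because $\sum_{k>j}L_k\le2L_{j+1}$. In stage $C$, all $C$ slots are therefore
occupied, and no round is admitted.

\paragraph{Information.}
Work under any $P_i$, $i\ge0$. Let $N_j$ count the admitted marked rounds of
stage $j$, over all runs. Given the past, the current mark is independent of
the current admission decision. The expected number of stage-$j$ admissions
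is thus $\E_iN_j/\theta_j$, and
\[
 \E_i\cI=\sum_{j<C}\frac{\bar\epsilon_j^{\,2}}{\theta_j}\E_iN_j
 =\frac2{\rho\mu}\E_i\sum_{j<C}g_jN_j.
\]
A run completed in stage $k$ contributes $\sum_{j<k}g_j\le g_k$ to the last
sum, and it contributes at least $g_k$ to $\Delta$. The one possibly
unfinished run contributes at most $\sum_{j<C}g_j\le g$. Hence
$\sum_jg_jN_j\le3g$ on every path, and
\[
 \E_i\cI\le\frac{6g}{\rho\mu}=\frac{6L^2}{\rho D}
 \le\frac{6\kappa\tau}{1024\rho}\le\frac\kappa{32}.
\]

\paragraph{Enforcing the budget.}
The conditional mean of $d_t$ is at most $\mu\epsilon_t$, so
$\E_i\dtot\le2\mu g=D/8$. Modify the rule so that it also stops just before
issuing a delay that would take the total above $D$. The modified rule is
legal, and under the natural coupling it does not increase $\cI$. By Markov's
inequality it agrees with the original rule with probability at least $7/8$
under each $P_i$. Lemma~\ref{lem:test}(a) gives
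$\Rl\ge g/16=L/64\ge2^{-12}\Psi$. \qed

\section{Proof of the oblivious fixed-capacity bound}

We prove Theorem~\ref{thm:fixed}. Fix a learner, and let $R$ be the maximum of
$2\sqrt{\kappa D}$ and its worst-case oblivious regret. By
Theorem~\ref{thm:log}, $R$ exceeds that regret by a factor of at most
$O(\sqrt C)$. It therefore suffices to bound $R$ from below.

Choose powers of two $\gamma$ and $L_0$ with
\[
 \frac{\sqrt{\kappa D}}{2R}<\gamma\le\frac{\sqrt{\kappa D}}R\le\frac12,
 \qquad \frac T{4C}<L_0\le\frac T{2C}.
\]
Define decreasing constants, depending only on $C$, by
\[
 \delta_0=1,\qquad
 \delta_{j+1}=\frac{\delta_j}8\left(1-e^{-\delta_j^2/(2^{24}C)}\right).
\]
Put $u_j=\gamma^{2^j-1}$, $L_j=u_jL_0$, $q_j=\delta_ju_j$, and
$\eta=\delta_C/(2^{13}C)$. Note that $u_{j+1}=\gamma u_j^2$. We will show that
$R>\eta Tu_C^2$. Since $u_C^2\ge(\sqrt{\kappa D}/(2R))^{2^{C+1}-2}$, this
rearranges to the theorem.

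Suppose instead that $R\le\eta Tu_C^2$. As $R\ge1$, we get
$L_C\ge1/(4C\eta)\ge1$, so all $L_j$ are integers.

\paragraph{Claim.}
For each $j=0,\ldots,C$ there are a time $t_j\le L_0-L_j$ and fixed legal
delays $d_1,\ldots,d_{t_j}$, of total at most $jD/C$, with the following
property. Under fair losses, with probability at least $q_j$, the learner ends
round $t_j$ holding $j$ rounds that expire no earlier than $t_j+L_j$. Call this
event $\mathcal H_j$.

The claim is trivial for $j=0$ with $t_0=0$. Assume it for some $j<C$.

\paragraph{The learner must keep sampling.}
Append $N=L_j/2$ rounds of delay zero, and set
\[
 \epsilon=\frac{32R}{q_jN}\le\frac{256C\eta}{\delta_j}\le\frac1{32},
 \qquad
 n=\left\lfloor\frac\kappa{512\epsilon^2}\right\rfloor
 \ge\max\left\{1,\frac{\kappa q_j^2N^2}{2^{20}R^2}\right\}.
\]
Conditioned on $\mathcal H_j$, the learner is a learner for these $N$ rounds,
with the prefix included in its seed. Suppose that under fair losses it admits
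fewer than $n$ of them with conditional probability at least $15/16$. By
Lemma~\ref{lem:forced}, giving some action $i$ the gap $\epsilon$ on these
rounds causes conditional regret at least $\epsilon N/16=2R/q_j$. Keep all other
losses fair and all later delays zero. The expected regret against $i$ is zero
on the other rounds and nonnegative off $\mathcal H_j$. The total is then at
least $2R$, which is impossible.

Thus, given $\mathcal H_j$ and under fair losses, at least $n$ of the $N$
rounds are admitted with probability at least $1/16$.

\paragraph{Capturing one more slot.}
Split the $N$ rounds into $W=N/L_{j+1}=u_j/(2u_{j+1})$ windows of length
$L_{j+1}$. Choose a window uniformly. In it, draw
$m=\lfloor D/(2CL_{j+1})\rfloor\ge1$ rounds uniformly with replacement, and mark
them with delay $2L_{j+1}$. This adds at most $D/C$ to the total delay, and
marked rounds expire by time $2L_0\le T$.

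Until it admits a marked round, the learner behaves as in the zero-delay
continuation. Suppose that continuation admits $n_k$ rounds in window $k$, with
$\sum_kn_k\ge n$. Then a marked round is admitted with probability at least
\[
 \frac1W\sum_k\left(1-e^{-mn_k/L_{j+1}}\right)
 \ge\frac1W\left(1-e^{-mn/L_{j+1}}\right),
\]
by subadditivity of $x\mapsto1-e^{-x}$. Moreover,
\[
 \frac{mn}{L_{j+1}}
 \ge\frac{D}{4CL_{j+1}^2}\cdot\frac{\kappa q_j^2N^2}{2^{20}R^2}
 \ge\frac{\delta_j^2}{2^{24}C}\cdot\frac{\gamma^2u_j^4}{u_{j+1}^2}
 =\frac{\delta_j^2}{2^{24}C}.
\]
So $\mathcal H_j$ holds and a marked round is admitted with probability at
least
\[
 \frac{q_j}{16W}\left(1-e^{-\delta_j^2/(2^{24}C)}\right)=q_{j+1}.
\]
Fix a window and marks that attain at least this average, and let $t_{j+1}$ be
the window's last round. Then $t_{j+1}+L_{j+1}\le t_j+L_j$. The $j$ old rounds
and the new one all expire no earlier than $t_{j+1}+L_{j+1}$. This proves the
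claim for $j+1$.

\paragraph{The blind interval.}
Take the prefix for $j=C$ with fair losses. For the next $L_C$ rounds, give one
uniformly random action loss zero and all other actions loss one. Use zero
losses afterwards, and zero delays after $t_C$. On $\mathcal H_C$, the learner
admits nothing during these rounds, so its actions there are independent of
the chosen action. Its expected regret against that action is at least
\[
 \frac{q_CL_C}2\ge\frac{\delta_CTu_C^2}{8C}>\eta Tu_C^2\ge R,
\]
a contradiction. \qed

\section{Proof of the minimax and capacity statements}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Regret never exceeds $T$. If $C\ge\Lambda$, apply Corollary~\ref{cor:tuned}
with $r=b$. Since $(1+T/b)^{1/C}-1\le2\Lambda/C$, it gives
$O(\Gamma+b\sqrt\Lambda)$. If $C<\Lambda$, we may assume $\Psi\le T$ and take
$r=\Psi$. Then $(1+T/\Psi)^{1/C}\le2(T/\Psi)^{1/C}=2\Psi^2/(\kappa D)$, which
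gives $O(\Gamma+\Psi)$.

For the lower bounds, Lemma~\ref{lem:baseline} supplies $\min\{T,\Gamma\}$.
Let $C\ge\Lambda$. If $D<T$, then $b\sqrt\Lambda\le\sqrt{\kappa D}\le\Gamma$.
If $D\ge T$, Theorem~\ref{thm:log} applies. Both cases bound $\Ro$.

Let $C<\Lambda$. If $\Psi^2\ge2^{11}\kappa D$, use Theorem~\ref{thm:load}.
Otherwise $\Psi=O(\sqrt{\kappa D})$. This is $O(\Gamma)$ when $D<T$. When
$D\ge T$, it is $O(b\sqrt\Lambda)$ and Theorem~\ref{thm:log} applies.

Finally, for $C=1$ and $D\ge T$, the oblivious bound follows from
Theorem~\ref{thm:fixed} if $\kappa D\le T^2$, and from Theorem~\ref{thm:log}
otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
Write $h=\min\{D/T,\kappa/\ln K\}\ge1$, so that
$h/2\le\kappa D/\Gamma^2\le h$. If $C\ge C^\circ$, then
$(1+T/\Gamma)^{1/C}-1\le2/h$. Corollary~\ref{cor:tuned} with $r=\Gamma$ gives
$O(\Gamma)$.

Conversely, let $c\le1$ be the constant in Theorem~\ref{thm:log}, and put
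$B'=B/c$ and $c_B=1/(2B'^3)$. If $\Ro\le B\Gamma$ and $\Gamma\le c_BT$, that
theorem forces $b\sqrt\Lambda\le B'\Gamma$. In particular $b\le B'\Gamma$, so by
concavity $\Lambda\ge\ln(e+T/(B'\Gamma))\ge\ln(e+T/\Gamma)/B'$. Therefore
\[
 C=\frac{\kappa D}{b^2}\ge\frac{\kappa D\Lambda}{B'^2\Gamma^2}
 \ge\frac{h\ln(e+T/\Gamma)}{2B'^3}=c_BC^\circ. \qedhere
\]
\end{proof}

\end{document}
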